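\documentclass[reqno]{amsart}

\usepackage{amssymb,amsmath,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}_p}

\title{A two-sided bound for $p$-stable complexities using trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{ZV}, Zatarain-Vera bounded the Rademacher complexity of Lipschitz images of an $\ell_p$-valued class by the supremum of a $p$-stable process. We determine the size of such a supremum for every index set and every $0<p<2$, up to constants depending only on $p$. It is the size of the largest tree of subsets of the index set, for an explicit deterministic notion of size. This is a stable counterpart of the majorizing measure theorem. It gives necessary and sufficient conditions for the boundedness and the uniform continuity of an arbitrary symmetric stable process, the case $p=1$ included. We also prove a Sudakov--Fernique inequality for stable processes, which contains the vector-contraction inequality.
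\end{abstract}

\maketitle

Our subject is the supremum of the following process.

\begin{definition}
Let $0<p<2$, let $(\Omega,m)$ be a $\sigma$-finite measure space and write $L_p=L_p(\Omega,m)$. The $p$-stable process on $L_p$ is the family of random variables $X(f)$, linear in $f\in L_p$, with
\[
\E\exp(iX(f))=\exp(-\|f\|_p^p).
\]
The \emph{$p$-stable complexity} of a nonempty countable set $T\subset L_p$ is
\[
\Sp(T)=\big(\E(\osc_TX)^{p/2}\big)^{2/p},\qquad \osc_TX=\sup_{s,t\in T}\big(X(t)-X(s)\big).
\]
\end{definition}

On $\ell_p$ we have $X(f)=\sum_kX_kf_k$ with independent $p$-stable variables $X_k$. Every symmetric $p$-stable process with a countable index set can be represented on some $L_p$, see \cite[Chapter 13]{ST}.

Throughout, $c$ and $C$ denote positive constants that depend only on $p$, and $\asymp$ denotes equivalence up to such constants. For $p>1$ we write $q=p/(p-1)$. The exponent $p/2$ is only a convenience, since all moments of order less than $p$ of a seminorm of a $p$-stable vector are equivalent \cite[Proposition 5.6]{LeTa}. In particular
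\begin{equation}\label{mean}
\Sp(T)\asymp\E\sup_{t\in T}X(t)\qquad\text{if }1<p<2.
\end{equation}
For every $p$ and every finite $T$, the Paley--Zygmund inequality then gives
\begin{equation}\label{PZ}
\mathbb{P}\{\osc_TX\geq c\,\Sp(T)\}\geq c.
\end{equation}

We will work with the Poisson representation of $X$. Let $\Pi$ be a Poisson process on $(0,\infty)\times\Omega\times[0,1]$ with intensity $d\nu=px^{-1-p}\,dx\,dm\,d\tau$, and attach an independent Rademacher sign $\epsilon_z$ to each of its points. For $z=(x,\omega,\tau)$ we call $\tau$ the \emph{time} of $z$ and write $z(f)=xf(\omega)$. The times serve only to order the points. For $u>0$,
\begin{equation}\label{tails}
\nu\{|z(f)|>u\}=\frac{\|f\|_p^p}{u^p},\qquad
\int\min(|z(f)|,u)^2\,d\nu=\frac{2}{2-p}\,u^{2-p}\|f\|_p^p .
\end{equation}
The same identities hold if we fix $\tau$ and integrate over $(x,\omega)$ only. It follows that $\sum_{z\in\Pi}z(f)^2<\infty$ almost surely, so that
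\[
Z(f)=\sum_{z\in\Pi}\epsilon_z\,z(f)
\]
is well defined. Since $\E\exp(iZ(f))=\exp\int(\cos z(f)-1)\,d\nu$, the process $Z$ has the law of a multiple of $X$, with a factor depending only on $p$. We need two standard formulas.

\begin{theorem}[See {\cite[Chapters 3--5]{LP}}]\label{poisson}
The process $\Pi$ has the following properties.
\begin{enumerate}
\item (Mecke's formula) If $H\geq0$ is measurable, then
\[
\E\sum_{\substack{z_1,\dots,z_n\in\Pi\\ \text{distinct}}}H\big(z_1,\dots,z_n,\Pi\setminus\{z_1,\dots,z_n\}\big)=\int\E H(z_1,\dots,z_n,\Pi)\,d\nu^{\otimes n},
\]
where the points in the last argument carry their signs.
\item If $d$ is bounded and vanishes outside a set of finite measure, then
\[
\E\exp\sum_{z\in\Pi}\epsilon_zd(z)=\exp\int(\cosh d-1)\,d\nu .
\]
\end{enumerate}
\end{theorem}

Stable complexities enter learning theory through the contraction inequality. Maurer \cite{Maurer} proved a version of that inequality for $\ell_2$-valued classes, and Zatarain-Vera carried it over to $\ell_p$.

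\begin{theorem}[Zatarain-Vera \cite{ZV}]\label{ZVthm}
Let $1<p<2$. Suppose that $\psi_i:S\to\R$ and $\phi_i:S\to\ell_p$, $1\leq i\leq n$, satisfy $\psi_i(s)-\psi_i(s')\leq\|\phi_i(s)-\phi_i(s')\|_p$ for all $s,s'\in S$. Then
\[
\E\sup_{s\in S}\sum_i\epsilon_i\psi_i(s)\leq C\,\E\sup_{s\in S}\sum_{i,k}X_{ik}\phi_i(s)_k ,
\]
where the $X_{ik}$ are independent standard $p$-stable variables.
\end{theorem}

To use this bound one has to know how large its right side is. For Gaussian variables the answer is Talagrand's majorizing measure theorem \cite{T87}. In one of its forms, it says that the expected supremum is the size of the largest separated tree in the index set \cite[Chapter 3]{Tbook}. For $p<2$ the following is known. For a finite nonempty set $A\subset L_p$ put
\[
\delta(A)=\Big\|\max_{t\in A}t-\min_{t\in A}t\Big\|_p ,
\]
and for an infinite set take the supremum over its finite subsets.
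\begin{itemize}
\item One always has $\delta(T)\leq C\Sp(T)$, and this can be reversed when $p<1$, see \cite[Chapter 10]{ST}. So the problem lies in the range $1\leq p<2$.
\item For $p>1$, Marcus and Pisier \cite{MP} proved $u(\log N(T,u))^{1/q}\leq C\Sp(T)$, where $N(T,u)$ is the covering number in $L_p$, and they settled the case of strongly stationary processes. Talagrand \cite{T88} replaced the left side by the functional $\gamma_q(T,\|\cdot\|_p)$. The general metric upper bound involves $N^{1/p}$ in place of $(\log N)^{1/q}$, and no functional of the metric alone is equivalent to $\Sp(T)$, see \cite[Section 12.2]{LeTa}.
\item The closest result is the decomposition theorem of Bednorz and Martynek \cite{BM}. It splits an infinitely divisible process into a part controlled by chaining and a part dominated by a positive process, whose supremum remains to be estimated. After the work of Park and Pham \cite{PP}, the large values of such positive processes are known to be covered by some family of simple events of small total probability \cite{BMM}. Recent decomposition theorems for canonical processes, such as \cite{HWW}, concern light tails.
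\end{itemize}

We will show that a single functional, computed directly from the functions in $T$, gives the answer for all $p$.

\begin{definition}\label{tree}
The \emph{gap function} of a finite nonempty family $\mathcal{B}$ of finite nonempty subsets of $L_p$ is
\[
w_{\mathcal{B}}(\omega)=\Big(\max_{B\in\mathcal{B}}\min_{t\in B}t(\omega)-\min_{B\in\mathcal{B}}\max_{t\in B}t(\omega)\Big)_+ .
\]
A \emph{tree in $T$} is a finite rooted tree whose nodes are labelled by finite nonempty subsets of $T$, each child being a proper subset of its parent. Different children may overlap. The \emph{gap} $\Delta(A)$ of an inner node $A$ is $\|w_{\mathcal{B}}\|_p$, where $\mathcal{B}$ is the family of its children. The \emph{size} of the tree is the minimum of
\begin{equation}\label{size}
\sum_{k=1}^{n}k^{-1/p}\Delta(A_k)
\end{equation}
over all branches $A_1\supset A_2\supset\dots\supset A_{n+1}$ from the root to a leaf. We denote by $\Gamma_p(T)$ the supremum of the sizes of the trees in $T$.
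\end{definition}

Thus $w_{\mathcal{B}}(\omega)$ is the largest distance by which the coordinate $\omega$ separates two members of $\mathcal{B}$. The two members may depend on $\omega$, and this is the information that the metric of $L_p$ misses. Our main result, Theorem \ref{main}, is
\[
\Sp(T)\asymp\Gamma_p(T)\qquad\text{for all }T\text{ and all }0<p<2 .
\]

Here are some examples of trees.
\begin{itemize}
\item A root whose children are its singletons shows that
\begin{equation}\label{envelope}
\delta(T)\leq\Gamma_p(T).
\end{equation}
No gap exceeds $\delta(T)$. For $p<1$ the series $\sum k^{-1/p}$ converges, so $\Gamma_p\asymp\delta$, and we recover the classical criterion.
\item Let $p>1$, and let $T\subset\ell_p^d$ consist of the vectors in $\{0,1\}^d$ with at most $n\leq d/2$ ones. For $n$ generations, let the children of a node be obtained by fixing any one further coordinate at $0$ or at $1$. All gaps are at least $(d/2)^{1/p}$, so $\Gamma_p(T)\geq cn^{1/q}d^{1/p}$. When $n$ is about $\sqrt d$, this exceeds both $\delta(T)=d^{1/p}$ and $\gamma_q(T,\|\cdot\|_p)\leq Cn(\log d)^{1/q}$ by a power of $d$.
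\item Let $p>1$, and let $T\subset\ell_p^d$ be the unit ball of $\ell_q^d$. For $k\leq d/2$, let generation $k$ fix any one further coordinate at $\pm a_k$, where $\sum a_k^q=1$. The best choice of the $a_k$ gives $\Gamma_p(T)\geq c(d\log d)^{1/p}$, the familiar order of $\E(\sum_{k\leq d}|X_k|^p)^{1/p}$.
\end{itemize}

The proof uses none of the majorizing measure or decomposition theorems quoted above. We begin with the lower bound. Whenever $T$ is finite, we fix an everywhere defined version of each of its elements.

\begin{proposition}\label{lower}
For every finite nonempty $T\subset L_p$ we have $\Sp(T)\geq c\,\Gamma_p(T)$.
\end{proposition}

\begin{proof}
Fix a tree in $T$, of size $\gamma$. If an inner node has gap $0$, we may discard all but one of its children and then contract the edge to that child, keeping the label of the parent. This does not decrease the size. So we assume that all gaps are positive.

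We walk down the tree while exploring $\Pi$. Let $A_1$ be the root and let $U_0$ be the whole space. Suppose that we have reached an inner node $A_k$, whose children have gap function $w_k$, and that the complement of the unexplored region $U_{k-1}$ has finite measure. By \eqref{tails}, the function
\[
u\longmapsto\nu\big(U_{k-1}\cap\{z(w_k)\geq u\}\big)
\]
is finite and continuous on $(0,\infty)$, and it decreases from $\infty$ to $0$. Hence, almost surely, a unique point $z_k=(x_k,\omega_k,\tau_k)$ of $\Pi\cap U_{k-1}$ maximizes $z(w_k)$, and $z_k(w_k)>0$. Put
\[
U_k=U_{k-1}\cap\{z(w_k)<z_k(w_k)\},\qquad e_k=\nu(U_{k-1}\setminus U_k).
\]
By a fixed rule, choose two children $B^+,B^-$ of $A_k$ with
\begin{equation}\label{sep}
\min_{t\in B^+}t(\omega_k)-\max_{t\in B^-}t(\omega_k)=w_k(\omega_k).
\end{equation}
Let $A_{k+1}$ be $B^+$ or $B^-$ according to the sign $\epsilon_{z_k}$. When the walk reaches a leaf, let $t^*$ be a fixed element of that leaf, and put $G=\sum_kz_k(w_k)$.

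Suppose that, given the first $k-1$ steps, the points in $U_{k-1}$ form a Poisson process of intensity $\nu$ with independent signs. Then $e_k$ is a standard exponential variable given those steps. Moreover, Mecke's formula and the independence of $\Pi$ on disjoint sets show that the supposition holds again for $U_k$ given the first $k$ steps. So, after appending independent variables once the walk has stopped, the $e_k$ are independent standard exponentials. The set $\{z(w_k)\geq z_k(w_k)\}$ is disjoint from $U_k$, and therefore
\[
\frac{\Delta(A_k)^p}{z_k(w_k)^p}=\nu\{z(w_k)\geq z_k(w_k)\}\leq e_1+\dots+e_k\leq kM,
\]
where $M=\sup_k(e_1+\dots+e_k)/k$. The variable $M$ is almost surely finite, and its law is universal. We obtain
\begin{equation}\label{gain}
G\geq M^{-1/p}\sum_kk^{-1/p}\Delta(A_k)\geq M^{-1/p}\gamma .
\end{equation}

Now fix $\Pi$, and let $\E_\epsilon$ denote expectation over the signs. Fix $z\in\Pi$ and all signs other than $\epsilon_z$. Whether the walk picks $z$, and at which node, does not depend on $\epsilon_z$. If it does not pick $z$, then $t^*$ does not depend on $\epsilon_z$, and $\epsilon_zz(t^*)$ has average $0$. If $z=z_k$, then by \eqref{sep} this average is at least $z(w_k)/2$. The series defining $Z(t)$, $t\in T$, converge in $L_2$ of the signs, so we may sum over $z$:
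\[
\E_\epsilon\osc_TZ=2\,\E_\epsilon\max_{t\in T}Z(t)\geq2\,\E_\epsilon Z(t^*)\geq\E_\epsilon G .
\]
The Khintchine--Kahane inequality \cite[Theorem 4.7]{LeTa} and Jensen's inequality give
\[
\E_\epsilon(\osc_TZ)^{p/2}\geq c\,(\E_\epsilon\osc_TZ)^{p/2}\geq c\,\E_\epsilon G^{p/2}.
\]
Taking the expectation over $\Pi$ and using \eqref{gain}, we get $\Sp(T)\geq c\gamma$.
\end{proof}

For the upper bound we first remove the largest and the smallest points. Both $\Sp$ and $\Gamma_p$ are invariant under translations, so we may assume that $0\in T$. For finite $T$ put $F=\max_{t\in T}t-\min_{t\in T}t$. Then $|t|\leq F$ for $t\in T$, and $\|F\|_p=\delta(T)$. For $0<a<R$ define
\[
Z^{a,R}(t)=\sum_{z\in\Pi,\ a<z(F)\leq R}\epsilon_z\,z(t),\qquad M_T(a,R)=\E\max_{t\in T}Z^{a,R}(t).
\]
By \eqref{tails}, this sum has finitely many terms.

\begin{lemma}\label{truncation}
Let $T$ be finite, $0\in T$ and $R\geq\delta(T)>0$. Then
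\[
\Sp(T)\leq C\Big(R+\liminf_{a\to0}M_T(a,R)\Big).
\]
\end{lemma}

\begin{proof}
The points with $z(F)\leq a$ contribute to each $Z(t)$ a variable whose second moment is at most $Ca^{2-p}\delta(T)^p$, which tends to $0$ with $a$. The points with $z(F)>R$ contribute at most $\sum_{z(F)>R}z(F)$ to the oscillation, and
\[
\E\Big(\sum_{z(F)>R}z(F)\Big)^{p/2}\leq\int_{z(F)>R}z(F)^{p/2}\,d\nu=2\delta(T)^pR^{-p/2}\leq2R^{p/2}.
\]
Finally, $\E\osc_TZ^{a,R}=2M_T(a,R)$. The claim follows because $y\mapsto y^{p/2}$ is subadditive and concave.
\end{proof}

The next Lemma turns the absence of large trees into a rule for predicting $t(\omega)$, under which a large error forces a large decrease in the size of the remaining trees. This idea comes from online learning. It is the idea behind Littlestone's standard optimal algorithm \cite{Lit}, and the encoding of a function by the list of errors made on it is used in \cite{BPS,RST}.

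For a nonempty subset $A$ of the finite set $T$ and $k\geq1$, let $V_k(A)$ be defined as $\Gamma_p(A)$, but with the weights $k^{-1/p},(k+1)^{-1/p},\dots$ in \eqref{size}. Then $V_k(A)$ is finite, nonnegative, increasing in $A$ and decreasing in $k$. Attaching trees to a common root shows that
\begin{equation}\label{recursion}
V_k(A)\geq k^{-1/p}\|w_{\mathcal{B}}\|_p+\min_{B\in\mathcal{B}}V_{k+1}(B)
\end{equation}
for every nonempty family $\mathcal{B}$ of nonempty proper subsets of $A$. We call a pair $\sigma=(A,k)$ a \emph{state}, and $k$ its \emph{counter}.

\begin{lemma}\label{median}
For every state $\sigma=(A,k)$ there are measurable functions $c_\sigma$ and $w_{\sigma,\eta}\geq0$, $\eta>0$, on $\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] $\|w_{\sigma,\eta}\|_p^p\leq k\eta^p$.
\item[(ii)] Let $t\in A$ and $t(\omega)\neq c_\sigma(\omega)$. Put
\[
B_\sigma(t,\omega)=\begin{cases}
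\{s\in A:s(\omega)\geq t(\omega)\}&\text{if }t(\omega)>c_\sigma(\omega),\\
\{s\in A:s(\omega)\leq t(\omega)\}&\text{if }t(\omega)<c_\sigma(\omega),
\end{cases}
\]
and $\eta_\sigma(t,\omega)=V_k(A)-V_{k+1}(B_\sigma(t,\omega))$. If $\eta_\sigma(t,\omega)\leq\eta$, then
\[
|t(\omega)-c_\sigma(\omega)|\leq w_{\sigma,\eta}(\omega).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal{B}_\eta$ be the family of nonempty proper subsets $B$ of $A$ with $V_{k+1}(B)\geq V_k(A)-\eta$. Let $w_{\sigma,\eta}$ be its gap function, or $0$ if the family is empty. Then (i) follows from \eqref{recursion}.

Fix $\omega$ and let $y_1<\dots<y_n$ be the values $s(\omega)$, $s\in A$. Put $A_i^-=\{s\in A:s(\omega)\leq y_i\}$ and $A_i^+=\{s\in A:s(\omega)\geq y_i\}$. Let $i$ be the least index such that $i=n$ or $V_{k+1}(A_i^-)\geq V_{k+1}(A_{i+1}^+)$, and set $c_\sigma(\omega)=y_i$. The choice depends only on how the numbers $s(\omega)$ are ordered, so $c_\sigma$ is measurable.

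Under the hypothesis of (ii), the set $B=B_\sigma(t,\omega)$ belongs to $\mathcal{B}_\eta$. If $t(\omega)>y_i$, then
\[
V_{k+1}(A_i^-)\geq V_{k+1}(A_{i+1}^+)\geq V_{k+1}(B),
\]
so $A_i^-\in\mathcal{B}_\eta$. The coordinate $\omega$ separates $B$ from $A_i^-$ by $t(\omega)-y_i$, which is therefore at most $w_{\sigma,\eta}(\omega)$. If $t(\omega)<y_i$, the minimality of $i$ gives $V_{k+1}(A_i^+)>V_{k+1}(A_{i-1}^-)\geq V_{k+1}(B)$, and we use $A_i^+$ in the same way.
\end{proof}

We now run this rule through the points of $\Pi$ again and again, with increasing precision. A point at which it errs is set aside, much as in chaining with adaptive truncation \cite{Oss}. The factor $k$ in Lemma \ref{median}(i) is offset by the fact that the errors of one pass occur in the order of time. This is why the weights $k^{-1/p}$ are also right for the upper bound.

\begin{proposition}\label{upper}
Let $T$ be finite, $0\in T$ and $0<a<\delta(T)$. Then $M_T(a,\delta(T))\leq C\,\Gamma_p(T)$.
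\end{proposition}

\begin{proof}
In this proof $\Pi$ and $\nu$ are restricted to $\{a<z(F)\leq\delta(T)\}$, and $Z$ stands for $Z^{a,\delta(T)}$. Thus $\Pi$ is finite, its points have distinct times, and the identities \eqref{tails} hold as upper bounds. Let
\[
K=\frac{2}{2-p}\Big(1+\sum_{l\geq1}l^p2^{-(2-p)l}\Big).
\]
Fix $\kappa\in(0,1]$, depending only on $p$, such that
\begin{equation}\label{kappa}
20K\kappa^p\leq1,\qquad 96e^3\kappa^p\leq\tfrac12 ,
\end{equation}
and put $u_j=2^{-j}\Gamma_p(T)/\kappa$ for $j\geq0$.

\medskip
\emph{Step 1: records.} Consider a state $\sigma=(A,k)$ and an integer $j\geq1$, called the \emph{pass}. Suppose that $t\in A$ and $t(\omega)\neq c_\sigma(\omega)$. We say that $t$ has \emph{type} $(\pm,l)$ at $\omega$ if $\pm$ is the sign of $t(\omega)-c_\sigma(\omega)$ and $l$ is the least positive integer with $\eta_\sigma(t,\omega)\leq l\kappa u_j$. By Lemma \ref{median}(ii), in that case
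\begin{equation}\label{type}
|t(\omega)-c_\sigma(\omega)|\leq w_{\sigma,l\kappa u_j}(\omega).
\end{equation}

A \emph{move} from $\sigma$ in pass $j$ consists of a point $z=(x,\omega,\tau)$ and a type $(\pm,l)$ such that
\begin{equation}\label{move}
z(w_{\sigma,l\kappa u_j})>2^{-l}u_j
\end{equation}
and the set $A'$ of elements of $A$ having that type at $\omega$ is nonempty. The move leads to the state $(A',k+1)$. If $s\in A'$ minimizes $|s(\omega)-c_\sigma(\omega)|$, then $A'\subset B_\sigma(s,\omega)$. Hence
\begin{equation}\label{drop}
V_k(A)-V_{k+1}(A')\geq\eta_\sigma(s,\omega)\geq(l-1)\kappa u_j .
\end{equation}

A \emph{record} $\rho$ of $j$ passes consists, for each $i=1,\dots,j$, of a finite and possibly empty list of moves in pass $i$ with increasing times. The moves are made in succession, pass after pass, starting from the state $(T,1)$, and all their points are distinct. Let $k_i$ be the counter at the end of pass $i$, with $k_0=1$. Let $L(\rho)$ be the sum of the numbers $l-1$ over all moves of $\rho$.

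The record determines the following functions of an arbitrary point $z$. Put $y_0(z)=0$ and $h_0(z)=z(F)$. For $1\leq i\leq j$, let $\sigma$ be the state reached in pass $i$ just before the time of $z$, and put
\[
y_i(z)=z(c_\sigma),\qquad h_i(z)=\sup_{l\geq1}\min\big(z(w_{\sigma,l\kappa u_i}),\,2^{-l}u_i\big).
\]
For $0\leq i\leq j$ we have
\begin{equation}\label{h}
h_i\leq u_i,\qquad\int h_i^2\,d\nu\leq K\kappa^pk_iu_i^2 .
\end{equation}
For $i=0$ this follows from \eqref{tails}, since $\delta(T)\leq\kappa u_0$ by \eqref{envelope}. For $i\geq1$, fix the time and bound the square of the supremum by the sum of the squares. By \eqref{tails} and Lemma \ref{median}(i), the integral of the $l$-th term is at most $\frac{2}{2-p}(2^{-l}u_i)^{2-p}k_i(l\kappa u_i)^p$. Summing over $l$ and integrating over the time gives \eqref{h}.

Finally put
\[
d_\rho=(y_j-y_{j-1})\,\mathbf{1}\{|y_j-y_{j-1}|\leq h_j+h_{j-1}\}.
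\]
Then $|d_\rho|\leq3u_j$. Since $\cosh y-1\leq2y^2$ for $|y|\leq3$, Theorem \ref{poisson}(2), \eqref{h} and \eqref{kappa} give, for every fixed record,
\begin{equation}\label{mgf}
\E\exp\Big(\frac1{u_j}\sum_{z\in\Pi}\epsilon_zd_\rho(z)\Big)\leq\exp\Big(\frac{4}{u_j^2}\int(h_j^2+h_{j-1}^2)\,d\nu\Big)\leq e^{20K\kappa^pk_j}\leq e^{k_j}.
\end{equation}

\medskip
\emph{Step 2: counting records.} Give a record of $j$ passes the weight
\[
W(\rho)=8^{-L(\rho)}\exp\Big(3(k_j-1)-\sum_{i=0}^{j-1}k_i\Big).
\]
That is, each move carries a factor $e^38^{1-l}$, and a pass that starts with counter $k$ carries a factor $e^{-k}$. We claim that the total weight of the records of $j$ passes is at most $1$, when we sum over the numbers of moves and their types and integrate each point with respect to $\nu$.

Consider one move from a state with counter $k'$, at a fixed time. By \eqref{move}, \eqref{tails} and Lemma \ref{median}(i), the sum over its types and the integral over $(x,\omega)$ give at most
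\[
\sum_{l\geq1}2e^38^{1-l}\,k'(l\kappa2^l)^p\leq16e^3\kappa^pk'\sum_{l\geq1}l^22^{-l}=96e^3\kappa^pk'\leq\frac{k'}2 .
\]
Now consider a pass with $n$ moves that starts from a given state with counter $k$. Its times are constrained only to increase, and the successive states do not depend on them, so they contribute $1/n!$. We integrate the moves from the last to the first and then sum over $n$. The total weight of the pass is at most
\[
e^{-k}\sum_{n\geq0}\frac{k(k+1)\cdots(k+n-1)}{n!}\,2^{-n}=e^{-k}2^k\leq1 .
\]
Applying this to the passes $j,j-1,\dots,1$ in turn proves the claim.

For a record $\rho$ whose points belong to $\Pi$, let $Y_\rho$ be the sum of $\epsilon_zd_\rho(z)$ over the points of $\Pi$ not used in $\rho$. Define
\[
Q_j=\sum_\rho W(\rho)\exp\big(Y_\rho/u_j-k_j\big),
\]
where the sum is over all records of $j$ passes with points in $\Pi$. By Mecke's formula, \eqref{mgf} and the claim,
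\begin{equation}\label{Q}
\E Q_j\leq1 .
\end{equation}

\medskip
\emph{Step 3: the records of an element of $T$.} Fix $t\in T$ and start from the state $(T,1)$. In pass $j=1,2,\dots$, go through the points of $\Pi$ that have not yet been used, in the order of time. Suppose that we meet $z=(x,\omega,\tau)$ in the state $\sigma$. If $t$ has type $(\pm,l)$ at $\omega$ and $|z(t-c_\sigma)|>2^{-l}u_j$, make the move given by $z$ and this type. Otherwise do nothing. By \eqref{type} the move satisfies \eqref{move}, and $t$ belongs to the set of the new state.

Let $\rho_j$ be the record of the first $j$ passes. From now on $k_j$, $y_j$ and $h_j$ refer to these records. If $z\in\Pi$ is still unused at the end of pass $j$, then \eqref{type} and the rule above give
\[
|z(t)-y_j(z)|\leq h_j(z)\leq u_j .
\]
This also holds for $j=0$ and every $z$. Consequently $d_{\rho_j}(z)=y_j(z)-y_{j-1}(z)$ at every point that is unused at the end of pass $j$. If $z$ is never used, then $z(t)=\sum_{j\geq1}d_{\rho_j}(z)$. If $z$ is used in pass $j$, then $z(t)$ differs from $\sum_{i<j}d_{\rho_i}(z)$ by at most $u_{j-1}$. Exactly $k_j-k_{j-1}$ points are used in pass $j$. Therefore, with $\Sigma=\sum_{j\geq1}u_jk_j$,
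\begin{equation}\label{chain}
Z(t)\leq\sum_{j\geq1}Y_{\rho_j}+\sum_{j\geq1}u_{j-1}(k_j-k_{j-1})=\sum_{j\geq1}Y_{\rho_j}+\Sigma-u_0 .
\end{equation}
All these series converge because $\Pi$ is finite.

\medskip
\emph{Step 4: summation.} The record $\rho_j$ contributes one term to $Q_j$. Taking logarithms and using $\log Q_j\leq Q_j-1$, we get
\begin{equation}\label{onepass}
\frac{Y_{\rho_j}}{u_j}+2k_j\leq Q_j+2+\sum_{i=0}^{j-1}k_i+L(\rho_j)\log8 .
\end{equation}
We multiply by $u_j$ and sum over $j\geq1$. Note that
\[
\sum_{j\geq1}u_j=u_0,\qquad\sum_{j\geq1}u_j\sum_{i=0}^{j-1}k_i=\sum_{i\geq0}u_ik_i=u_0+\Sigma .
\]
A move of type $(\pm,l)$ in pass $i$ contributes $2(l-1)u_i$ to $\sum_ju_jL(\rho_j)$. Along the moves, $V_k(A)$ starts at $\Gamma_p(T)$ and stays nonnegative. So \eqref{drop} gives
\[
\sum_{j\geq1}u_jL(\rho_j)\leq\frac{2\Gamma_p(T)}{\kappa}=2u_0 .
\]
Thus \eqref{onepass} yields
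\[
\sum_{j\geq1}Y_{\rho_j}+2\Sigma\leq\sum_{j\geq1}u_jQ_j+3u_0+\Sigma+2u_0\log8 .
\]
Together with \eqref{chain}, this gives
\[
Z(t)\leq\sum_{j\geq1}u_jQ_j+(2+2\log8)u_0 .
\]
The right side does not depend on $t$. By \eqref{Q}, its expectation is at most $8u_0=8\Gamma_p(T)/\kappa$.
\end{proof}

We can now state the main Theorem.

\begin{theorem}[Tree characterization of $p$-stable complexities]\label{main}
Let $0<p<2$. There is a constant $C$, depending only on $p$, such that for every nonempty countable $T\subset L_p$
\[
C^{-1}\,\Gamma_p(T)\leq\Sp(T)\leq C\,\Gamma_p(T).
\]
In particular, $\E\sup_{t\in T}X(t)\asymp\Gamma_p(T)$ when $1<p<2$.
\end{theorem}

\begin{proof}
Both quantities are the suprema of their values on finite subsets. So we may assume that $T$ is finite, that $0\in T$ and that $\delta(T)>0$. The first inequality is Proposition \ref{lower}. The second follows from Lemma \ref{truncation} with $R=\delta(T)$, Proposition \ref{upper} and \eqref{envelope}. The last statement follows from \eqref{mean}.
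\end{proof}

\begin{corollary}
Let $0<p<2$, let $S$ be countable and let $f_s\in L_p$ for $s\in S$.
\begin{enumerate}
\item[(i)] The process $(X(f_s))_{s\in S}$ is almost surely bounded if and only if
\[
\Gamma_p(\{f_s:s\in S\})<\infty .
\]
\item[(ii)] It is almost surely uniformly continuous for a metric $d$ on $S$ if and only if
\[
\lim_{u\to0}\Gamma_p\big(\{f_s-f_{s'}:d(s,s')\leq u\}\big)=0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, Markov's inequality and \eqref{PZ}, the variable $\osc_TX$ is almost surely finite if and only if $\Gamma_p(T)<\infty$. In the same way, $\osc_{T_u}X\to0$ in probability if and only if $\Gamma_p(T_u)\to0$. The sets $T_u$ in (ii) contain $0$ and decrease as $u\to0$, so for them convergence in probability is the same as almost sure convergence.
\end{proof}

As in the Gaussian theory, it is often enough to look at one scale at a time. Let $D(T,u)$ be the supremum of the integers $n$ for which there is a tree in $T$ with $n$ inner nodes on every branch and all gaps at least $u$. Put $\Lambda(n)=\sum_{k\leq n}k^{-1/p}$. This is of order $n^{1/q}$ for $p>1$ and of order $\log(1+n)$ for $p=1$. The following are the analogues of the bounds of Sudakov and Dudley, with the same function on both sides.

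\begin{corollary}\label{dudley}
For every nonempty countable $T\subset L_p$,
\[
c\,\sup_{u>0}u\,\Lambda(D(T,u))\leq\Sp(T)\leq C\int_0^{\delta(T)}\Lambda(D(T,u))\,du .
\]
\end{corollary}

\begin{proof}
The first inequality is immediate from Theorem \ref{main}. For the second, take any tree in $T$. A node $A$ with gap in $[2^j,2^{j+1})$, $j\in\mathbb{Z}$, has a child $B$ with $D(B,2^j)<D(A,2^j)$, since otherwise we could build a deeper tree in $A$. Follow such children from the root, choosing any child at a node with gap $0$. The resulting branch has at most $D(T,2^j)$ nodes with gap in $[2^j,2^{j+1})$. They contribute to \eqref{size} at most
\[
2^{j+1}\Lambda(D(T,2^j))\leq4\int_{2^{j-1}}^{2^j}\Lambda(D(T,u))\,du .
\]
Sum over $j$, and note that $D(T,u)=0$ for $u>\delta(T)$.
\end{proof}

For example, $D(T,u)\leq\log_2|T|$, since a node with positive gap has two disjoint children. Similarly, suppose that $T$ can be partitioned into $N$ pieces $P$ with $\delta(P)^p\leq u^p/2$. Consider a node whose children have gap function $w$, with $\|w\|_p\geq u$. Among the pieces that meet this node, let $\pi(\omega)$ be the proportion that meet both of the children realizing $w(\omega)$. Then $\int\pi w^p\,dm\leq u^p/2$, so $\pi(\omega)\leq1/2$ for some $\omega$ with $w(\omega)>0$. One of the two children then meets at most three quarters of those pieces. Hence $D(T,u)\leq\log N/\log(4/3)$, and Corollary \ref{dudley} gives a bracketing condition for boundedness, of the kind studied in \cite{AGZ}.

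We now return to contraction. For Gaussian processes, vector contraction follows from the Sudakov--Fernique inequality, which compares two processes through the distances between pairs of points. That inequality fails for $p<2$. The next Theorem shows that it becomes true when pairs are replaced by finite sets. Slepian-type inequalities for stable vectors, under one-sided conditions on the L\'evy measures, were obtained by Samorodnitsky and Taqqu \cite{ST93}. The interpolation between two L\'evy measures used below is standard, see \cite{HPS}.

\begin{theorem}[Sudakov--Fernique inequality for $p$-stable processes]\label{comparison}
Let $0<p<2$ and let $S$ be countable. Suppose that $\psi:S\to L_p(\Omega,m)$ and $\phi:S\to L_p(\Omega',m')$ satisfy
\begin{equation}\label{hyp}
\delta(\psi(A))\leq\delta(\phi(A))\qquad\text{for every finite nonempty }A\subset S .
\end{equation}
Then $\Sp(\psi(S))\leq C\,\Sp(\phi(S))$.
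\end{theorem}

\begin{proof}
We may assume that $S$ is finite, that $\psi$ and $\phi$ vanish at one point of $S$, and that $\delta(\psi(S))>0$. Put $R=\delta(\phi(S))$ and fix $0<a<R$. Take the image of $\nu$, with a random sign, under $z\mapsto\beta=\pm(z(\psi(s)))_{s\in S}$. By \eqref{tails}, this symmetric measure on $\R^S$ gives mass $u^{-p}\delta(\psi(A))^p$ to the set $\{\osc_A\beta>u\}$. Let $\mu_\psi$ be its restriction to $\{a<\osc_S\beta\leq R\}$, and define $\mu_\phi$ in the same way. Both are finite measures with bounded support.

Fix $v\in\R^S$, let $s_0$ be a coordinate at which $v$ is largest, and put
\[
A_u=\{s\in S:v_{s_0}-v_s\leq u\},
\]
\[
g(v,\beta)=\max_s(v_s+\beta_s)-v_{s_0}-\beta_{s_0}=\max_s\big(\beta_s-\beta_{s_0}-(v_{s_0}-v_s)\big)\geq0 .
\]
We compare the integrals of $g(v,\cdot)$ with respect to the two measures.

Suppose that $g(v,\beta)>u$, with the maximum attained at $s$. Let $j\geq0$ be the least integer with $s\in A_{2^ju}$. Then $\beta_s-\beta_{s_0}>2^{j-1}u$. Hence
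\begin{align*}
\int g\,d\mu_\psi&\leq\sum_{j\geq0}\int_0^\infty\mu_\psi\{\osc_{A_{2^ju}}\beta>2^{j-1}u\}\,du\\
&=2\int_0^\infty\mu_\psi\{\osc_{A_u}\beta>u/2\}\,du\leq8\int_0^{2R}\frac{\delta(\psi(A_u))^p}{u^p}\,du .
\end{align*}
In the other direction, if $\osc_{A_u}\beta>4u$, then $g(v,\beta)>u$ or $g(v,-\beta)>u$. For $u\geq a$ the truncation at $a$ does not affect this event, and the truncation at $R$ removes mass $1$ in the definition of $\mu_\phi$. By symmetry,
\[
\int g\,d\mu_\phi\geq\frac12\int_a^{2R}\Big(\frac{\delta(\phi(A_u))^p}{(4u)^p}-1\Big)du\geq\frac1{32}\int_a^{2R}\frac{\delta(\phi(A_u))^p}{u^p}\,du-R .
\]
With \eqref{hyp}, these two bounds give
\begin{equation}\label{generator}
\int g\,d\mu_\psi-256\int g\,d\mu_\phi\leq256R+8R^p\int_0^a\mathbf{1}\{|A_u|>1\}\,\frac{du}{u^p}.
\end{equation}

For $0\leq\lambda\leq1$, let $U_\lambda$ be the sum of the points of a Poisson process on $\R^S$ with intensity $\lambda\mu_\psi+256(1-\lambda)\mu_\phi$. Let $\xi$ be an independent standard Gaussian vector. Put $b=a^{1-p/2}$ and $v(\lambda)=U_\lambda+b\xi$. The measures are symmetric, so the term $\beta_{s_0}$ in $g$ integrates to $0$. Differentiating the series for a compound Poisson law therefore gives
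\[
\frac{d}{d\lambda}\,\E\max_sv_s(\lambda)=\E\int g(v(\lambda),\beta)\,d(\mu_\psi-256\mu_\phi)(\beta).
\]
If $|A_u|>1$, then two coordinates of $v(\lambda)$ differ by at most $u$. Because of the Gaussian term, this has probability at most $|S|^2u/b$. By \eqref{generator}, the derivative is at most $256R+8R^p|S|^2b/(2-p)$.

We integrate over $\lambda$. We have $\E\max_s(U_1)_s=M_{\psi(S)}(a,R)$. The vector $U_0$ is a sum of $256$ independent vectors, each with expected maximum $M_{\phi(S)}(a,R)$. Since $b\to0$ as $a\to0$,
\[
M_{\psi(S)}(a,R)\leq256\,M_{\phi(S)}(a,R)+256R+o(1).
\]
Lemma \ref{truncation} applies to $\psi(S)$, because $R\geq\delta(\psi(S))$. With Proposition \ref{upper} and \eqref{envelope}, it gives $\Sp(\psi(S))\leq C\,\Gamma_p(\phi(S))$. Proposition \ref{lower} finishes the proof.
\end{proof}

\begin{corollary}\label{contraction}
Let $0<p<2$ and let $S$ be countable. If $\psi:S\to\ell_p^n$ and $\phi:S\to L_p$ satisfy \eqref{hyp}, then
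\[
\E\sup_{s\in S}\sum_i\epsilon_i\psi_i(s)\leq C\,\Gamma_p(\phi(S)).
\]
\end{corollary}

\begin{proof}
For $p>1$, Jensen's inequality and \eqref{mean} bound the left side by $C\Sp(\psi(S))$, and we apply Theorems \ref{comparison} and \ref{main}. For $p\leq1$, the left side is at most $\sum_i\osc_S\psi_i\leq\delta(\psi(S))\leq\delta(\phi(S))$, and we apply \eqref{envelope}.
\end{proof}

This contains Theorem \ref{ZVthm}. Indeed, the oscillation of a real function on a finite set $A$ is attained at two points, so the hypothesis of that Theorem gives
\[
(\osc_A\psi_i)^p\leq\sum_k\big(\osc_A\phi_i(\cdot)_k\big)^p .
\]
Summing over $i$ yields \eqref{hyp}, with $\phi(s)=(\phi_i(s)_k)_{i,k}$. This explains why a condition on pairs suffices there.

One might hope that, in general, it is enough to check \eqref{hyp} on sets with at most $n$ points, for some fixed $n$. This is false for every $n$. Let $S=\{0,1\}^d$, let $\psi(s)=e_s\in\ell_p(S)$ be the coordinate vectors, and let $\phi(s)=n^{1/p}s\in\ell_p^d$. For $2\leq|A|\leq n$ we have
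\[
\delta(\psi(A))=|A|^{1/p}\leq n^{1/p}\leq\delta(\phi(A)).
\]
However, $\Sp(\psi(S))\geq c\,2^{d/p}$ by \eqref{envelope} and Theorem \ref{main}, while $\Sp(\phi(S))\leq Cd(nd)^{1/p}$ by Corollary \ref{dudley}. The ratio is unbounded as $d\to\infty$.

We close with two questions. By Theorems \ref{main} and \ref{comparison}, knowing the set function $\delta$ up to a constant factor determines $\Gamma_p(T)$ up to a constant factor. Is there an explicit formula in terms of $\delta$ alone that makes this evident? Also, Theorem \ref{main} shows that adding convex combinations to $T$ increases $\Gamma_p(T)$ by at most a constant factor. We do not know how to see this directly from Definition \ref{tree}.

\begin{thebibliography}{99}

\bibitem{AGZ} N. T. Andersen, E. Gin\'e and J. Zinn, \emph{The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component}, Trans. Amer. Math. Soc. 308 (1988).

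\bibitem{BM} W. Bednorz and R. Martynek, \emph{The suprema of infinitely divisible processes}, Ann. Probab. 50 (2022).

\bibitem{BMM} W. Bednorz, R. Martynek and R. Meller, \emph{The suprema of selector processes with the application to positive infinitely divisible processes}, arXiv:2212.14636.

\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz, \emph{Agnostic online learning}, Conference on Learning Theory, 2009.

\bibitem{HPS} C. Houdr\'e, V. P\'erez-Abreu and D. Surgailis, \emph{Interpolation, correlation identities, and inequalities for infinitely divisible variables}, J. Fourier Anal. Appl. 4 (1998).

\bibitem{HWW} X. Hu, H. Wang and X. Wu, \emph{The decomposition theorem for canonical processes with log-concave tails}, arXiv:2609.24301.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.

\bibitem{LeTa} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

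\bibitem{Lit} N. Littlestone, \emph{Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm}, Machine Learning 2 (1988).

\bibitem{MP} M. B. Marcus and G. Pisier, \emph{Characterizations of almost surely continuous $p$-stable random Fourier series and strongly stationary processes}, Acta Math. 152 (1984).

\bibitem{Maurer} A. Maurer, \emph{A vector-contraction inequality for Rademacher complexities}, Algorithmic Learning Theory, 2016; arXiv:1605.00251.

\bibitem{Oss} M. Ossiander, \emph{A central limit theorem under metric entropy with $L_2$ bracketing}, Ann. Probab. 15 (1987).

\bibitem{PP} J. Park and H. T. Pham, \emph{On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes}, Ann. of Math. 199 (2024).

\bibitem{RST} A. Rakhlin, K. Sridharan and A. Tewari, \emph{Sequential complexities and uniform martingale laws of large numbers}, Probab. Theory Related Fields 161 (2015).

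\bibitem{ST93} G. Samorodnitsky and M. S. Taqqu, \emph{Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors}, Ann. Probab. 21 (1993).

\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.

\bibitem{T87} M. Talagrand, \emph{Regularity of Gaussian processes}, Acta Math. 159 (1987).

\bibitem{T88} M. Talagrand, \emph{Necessary conditions for sample boundedness of $p$-stable processes}, Ann. Probab. 16 (1988).

\bibitem{Tbook} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed., Springer, 2021.

\bibitem{ZV} O. Zatarain-Vera, \emph{A vector-contraction inequality for Rademacher complexities using $p$-stable variables}, arXiv:1912.10136.

\end{thebibliography}

\end{document}
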